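\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{parskip}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\begin{document}

\title{A short solution of a deterministic Mean Field Game\\ of Control with Absorption}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Graewe, Horst and Sircar on the existence, uniqueness and form of the equilibrium in a deterministic Cournot mean field game with exhaustible reserves, linear demand and a positive discount rate. If planned exhaustion dates are allowed to exceed the horizon, one explicit formula covers both finite and infinite horizons. It is verified by changing the order of integration twice and completing a square, and the resulting inequality also gives uniqueness. No differential equation is solved and no fixed point argument is used. The initial distribution is arbitrary, and uniqueness holds, up to null sets, among all measurable equilibria.
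\end{abstract}

\section{Introduction}

This paper gives a short proof of the main result of Graewe, Horst and Sircar \cite{GHS}, which identifies the unique equilibrium of a deterministic mean field game (MFG) of resource extraction. A continuum of producers with different reserves choose production rates so as to maximize discounted revenue. The price a producer receives falls linearly in her own rate and in the mean rate, and she leaves the market when her reserve is used up.

The economics of such problems goes back to Hotelling \cite{Hotelling}: a producer who extracts optimally keeps her discounted marginal revenue constant while she is active. Loury \cite{Loury} studied Cournot competition among finitely many such producers. After MFGs were introduced in \cite{HMC,LL}, continuum models were proposed by Gu\'eant, Lasry and Lions \cite{GLL} and by Chan and Sircar \cite{CS}. For games with absorption and diffusive states we refer to \cite{CF,GM,GS}.

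The deterministic game is solved in \cite{GHS} by the maximum principle.\footnote{Statement numbers and comparisons refer to the arXiv version of \cite{GHS} of April 2021. By its main result we mean Theorem 3.8 (infinite horizon) together with Theorem 3.10 (finite horizon).} The authors first compute the best response to every absolutely continuous mean rate that satisfies a compatibility condition. This involves three regimes, and a verification argument that compares the exhaustion times of competing controls. They then derive differential equations for the individual rates, the mean rate and the reserve level that is exhausted at a given time. The last equation is solved for initial distributions with a bounded density or finite support. On a finite horizon the terminal value of the mean rate is still unknown at that stage, and it is found by a further fixed point argument. Fu, Hager and Horst \cite{FHH} adapted this method to liquidation games. Liu and Pfeiffer \cite[Section 7]{LP} write the finite horizon model with an integral constraint on the control and treat it as a convex potential problem, which they solve numerically. Convexity alone does not produce the explicit equilibrium, which is part of the statement to be proved.

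Our main observation is that the horizon $T$ need only enter the count of how much a producer extracts. We give each producer a \emph{planned} exhaustion date in $[0,\infty]$, which may exceed $T$, and charge her reserve only for what she produces before $T$. With this one change, the infinite horizon formula of \cite{GHS} gives the equilibrium for every $T$. The three regimes become one, and no terminal value remains to be found. The formula can then be checked directly, without knowing the best response to any other mean rate. Integrating it over time gives the reserve constraint, and integrating it over the population gives Hotelling's rule. These two identities imply an inequality that yields both optimality and uniqueness. The argument applies to every initial distribution, and it needs neither continuity nor compatibility of a competing equilibrium.

The infinite horizon formula, including the functions $\phi$, $\psi$ and $\xi$ below in that case, is due to \cite{GHS}. Our verification theorem is the classical sufficiency argument for a Lagrange multiplier. The uniqueness step is the monotonicity argument of Lasry and Lions \cite{LL}; see \cite{CLT,Kobeissi} for uniqueness results in Cournot games with noise. Our contribution is the use of exhaustion dates beyond the horizon, the finite horizon formula that results, which we have not found in the literature, and the direct proof. No result from the cited papers is used.

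Section \ref{sec:mon} proves the verification theorem for a single producer and introduces planned exhaustion dates. Section \ref{sec:game} solves the game, recovers the statements of \cite{GHS} in their original form, and ends with two examples.

\section{The Monopoly Case}\label{sec:mon}

Fix a discount rate $r>0$ and a horizon $T\in(0,\infty]$. If $T=\infty$, we read $[0,T]$ as $[0,\infty)$. For bounded measurable functions on $[0,T]$ put
\[
\langle f,h\rangle:=\int_0^T e^{-rt}f_th_t\,dt,\qquad \|f\|^2:=\langle f,f\rangle .
\]
A measurable rate $q:[0,T]\to[0,1]$ is \emph{admissible} for the reserve $x\in[0,\infty)$ if $X_t:=x-\int_0^tq_u\,du$ stays nonnegative. The producer receives the price $c_t-q_t$, where $c$ is bounded and measurable, until time $T$ or until $X$ hits zero, whichever comes first.

Since $X$ is nonincreasing, admissibility means $\int_0^Tq_t\,dt\le x$, and an admissible rate vanishes a.e.\ after $X$ hits zero. The absorption time therefore drops out of the discounted revenue, which equals
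\[
J(q)=\langle q,c-q\rangle .
\]

\begin{theorem}[Verification Theorem]\label{thm:ver}
Let $q^*$ be admissible for $x$, and let $m_t:=e^{-rt}(c_t-2q^*_t)$ be its discounted marginal revenue. Suppose that for some constant $\lambda\ge0$,
\begin{equation}\label{hotelling}
m\le\lambda\ \text{ on }[0,T],\qquad m=\lambda\ \text{ on }\{q^*>0\},\qquad \lambda=0\ \text{ if }\int_0^Tq^*_t\,dt<x .
\end{equation}
Then every $q$ that is admissible for $x$ satisfies
\begin{equation}\label{gap}
J(q^*)-J(q)\ge\|q-q^*\|^2 .
\end{equation}
\end{theorem}

\begin{proof}
Expanding the square gives
\[
J(q^*)-J(q)=\|q-q^*\|^2+\int_0^Tm_tq^*_t\,dt-\int_0^Tm_tq_t\,dt .
\]
By \eqref{hotelling}, the first integral equals $\lambda x$ and the second is at most $\lambda x$.
\end{proof}

Consider the case $c\equiv1$. For a planned exhaustion date $s\in[0,\infty]$, the rate $\frac12(1-e^{-r(s-t)})^+$ has $m_t=e^{-r(t\vee s)}$, where $e^{-\infty}:=0$. Up to time $T$ it extracts the amount $\frac12\phi(s)$, where
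\begin{equation}\label{phi}
\phi(s):=\int_0^T\bigl(1-e^{-r(s-t)}\bigr)^+dt,\qquad\text{so that}\qquad \dot\phi(s)=\int_0^{s\wedge T}re^{-r(s-t)}\,dt .
\end{equation}
The derivative is continuous and lies in $(0,1)$ for $0<s<\infty$, and $\phi$ is an increasing homeomorphism from $[0,\infty]$ onto $[0,T]$. The choice $s=\phi^{-1}(2x\wedge T)$ satisfies \eqref{hotelling} with $\lambda=e^{-rs}$, so it is optimal. This covers every $x$ and $T$, because $s$ is not confined to $[0,T]$.

\section{The Mean Field Game}\label{sec:game}

Now let reserves be distributed according to a Borel probability measure $\mu$ on $[0,\infty)$, with survival function $S(x):=\mu((x,\infty))$, and let $\varepsilon\ge0$. Given a measurable mean rate $Q:[0,T]\to[0,1]$, each producer faces the problem of Section \ref{sec:mon} with $c=1-\varepsilon Q$. A \emph{best response} to $Q$ for the reserve $x$ is an admissible rate that maximizes
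\[
J^Q(q):=\langle q,1-\varepsilon Q-q\rangle .
\]
An \emph{equilibrium} is a jointly measurable family of rates $(t,x)\mapsto q_t(x)\in[0,1]$, together with its mean $Q_t=\int q_t(x)\,\mu(dx)$, such that $q(x)$ is a best response to $Q$ for $\mu$-a.e.\ reserve $x$.

The solutions considered in \cite{GHS} are equilibria in this sense. There, $Q$ is also required to be absolutely continuous, to take values in $[0,\frac1{2+\varepsilon}]$, and to satisfy the \emph{compatibility condition}
\begin{equation}\label{cc}
1-\varepsilon Q+\frac{\varepsilon}{r}\dot Q\ge\delta\quad\text{a.e., for some }\delta>0 .
\end{equation}
Here these properties will be conclusions.

\subsection{The candidate equilibrium}

With $\phi$ as in \eqref{phi}, define
\[
\psi(x):=\int_0^x\bigl(2+\varepsilon S(z)\bigr)\,dz,\qquad
\xi:=\psi^{-1}\circ\phi,\qquad
a(s):=\frac1{2+\varepsilon S(\xi(s))} .
\]
Since $S$ is right-continuous, $\psi$ has the right derivative $2+\varepsilon S\ge2$ at every point. Hence $\xi$ is Lipschitz on $[0,\infty)$, and its right derivative is
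\begin{equation}\label{xi}
\dot\xi=a\,\dot\phi .
\end{equation}
Moreover, $\xi$ is an increasing homeomorphism from $[0,\infty]$ onto $[0,b]$, where $b:=\psi^{-1}(T)$ is infinite if $T$ is. To the reserve $x$ we assign the planned exhaustion date $\tau(x):=\xi^{-1}(x\wedge b)$. For finite $s$ we have $\xi(s)<b$, so
\begin{equation}\label{active}
s<\tau(x)\iff \xi(s)<x .
\end{equation}
The candidate equilibrium is
\begin{equation}\label{q}
q^*_t(x):=\int_t^{t\vee\tau(x)}re^{-r(s-t)}a(s)\,ds,\qquad Q^*_t:=\int q^*_t(x)\,\mu(dx),\qquad t\in[0,T].
\end{equation}
The variable $s$ may run beyond $T$. The function $q^*$ is jointly measurable and takes values in $[0,\frac12]$.

\subsection{Solution to the MFG}

\begin{theorem}\label{thm:main}
Let $r>0$, $\varepsilon\ge0$, $T\in(0,\infty]$, and let $\mu$ be any Borel probability measure on $[0,\infty)$.
\begin{itemize}
\item[(i)] For every $x\ge0$, the rate $q^*(x)$ extracts the amount $x\wedge b$ and is the a.e.\ unique best response to $Q^*$. In particular, $(q^*,Q^*)$ is an equilibrium.
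\item[(ii)] Every equilibrium $(q,Q)$ satisfies $q=q^*$ $dt\otimes\mu$-a.e., and hence $Q=Q^*$ a.e.
\item[(iii)] The mean rate $Q^*$ is Lipschitz and nonincreasing, takes values in $[0,\frac1{2+\varepsilon}]$, and satisfies \eqref{cc} with $\delta=\frac2{2+\varepsilon}$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) First integrate $q^*$ over time. By Fubini's theorem, \eqref{phi} and \eqref{xi},
\begin{equation}\label{budget}
\int_0^Tq^*_t(x)\,dt=\int_0^{\tau(x)}a(s)\dot\phi(s)\,ds=\xi(\tau(x))=x\wedge b .
\end{equation}
Thus $q^*(x)$ is admissible. Next integrate $q^*$ over the population. By Fubini's theorem and \eqref{active},
\begin{equation}\label{Q}
Q^*_t=\int_t^\infty re^{-r(s-t)}g(s)\,ds,\qquad\text{where}\quad g(s):=\frac{S(\xi(s))}{2+\varepsilon S(\xi(s))} .
\end{equation}
Since $\int_t^\infty re^{-r(s-t)}\,ds=1$ and $1-\varepsilon g=2a$, this gives
\begin{equation}\label{demand}
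1-\varepsilon Q^*_t=2\int_t^\infty re^{-r(s-t)}a(s)\,ds .
\end{equation}
Subtracting $2q^*_t(x)$ and discounting, we obtain
\[
m_t=e^{-rt}\bigl(1-\varepsilon Q^*_t-2q^*_t(x)\bigr)=2\int_{t\vee\tau(x)}^\infty re^{-rs}a(s)\,ds\ \le\ 2\int_{\tau(x)}^\infty re^{-rs}a(s)\,ds=:\lambda .
\]
If $q^*_t(x)>0$, then $t<\tau(x)$ and equality holds. If the reserve is not used up, then $x>b$ by \eqref{budget}, so $\tau(x)=\infty$ and $\lambda=0$. Hence \eqref{hotelling} holds, and (i) follows from \eqref{gap}.

(ii) We have $J^Q(\cdot)=J^{Q^*}(\cdot)-\varepsilon\langle Q-Q^*,\cdot\,\rangle$. For $\mu$-a.e.\ $x$, the optimality of $q(x)$ for $J^Q$ and inequality \eqref{gap} for $J^{Q^*}$ therefore give
\[
0\ \ge\ J^Q(q^*(x))-J^Q(q(x))\ \ge\ \|q(x)-q^*(x)\|^2+\varepsilon\langle Q-Q^*,q(x)-q^*(x)\rangle .
\]
All rates are bounded, so we may integrate in $x$ and apply Fubini's theorem:
\[
0\ \ge\ \int\|q(x)-q^*(x)\|^2\,\mu(dx)+\varepsilon\|Q-Q^*\|^2 .
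\]
Thus $q=q^*$ a.e.

(iii) The function $g$ is nonincreasing, and by \eqref{Q}, $Q^*_t$ is an average of $g$ over $[t,\infty)$. Hence $0\le Q^*\le g\le\frac1{2+\varepsilon}$. By \eqref{Q} again, $Q^*$ is locally absolutely continuous with $\dot Q^*=r(Q^*-g)\in[-\frac r2,0]$ a.e. Consequently $1-\varepsilon Q^*+\frac\varepsilon r\dot Q^*=1-\varepsilon g\ge\frac2{2+\varepsilon}$ a.e.
\end{proof}

This completes the solution of the game. Part (i) is the fixed point property written $Q^{Q^*}=Q^*$ in \cite{GHS}. By part (ii), any continuous equilibrium mean rate equals $Q^*$ everywhere. We now check that our formulas agree with those stated there.

\subsubsection{Infinite horizon}

For finite $s\le T$, definition \eqref{phi} gives $\phi(s)=(rs-1+e^{-rs})/r$. On $[0,T]$, therefore, $\xi$ is the function $\xi^*$ of \cite{GHS}. If $T=\infty$, then $b=\infty$, the date $\tau(x)=\phi^{-1}(\psi(x))$ is the actual exhaustion time, and \eqref{q} is exactly their production rate. So Theorem \ref{thm:main} contains \cite[Theorem 3.8 and Corollary 3.9]{GHS}.

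\subsubsection{Finite horizon}

Let $T<\infty$ and $\beta:=(1-e^{-rT})/(2r)$. Then
\begin{equation}\label{late}
\phi(s)=T-2\beta e^{-r(s-T)}\qquad\text{for }s\ge T .
\end{equation}
The three regimes can be read off from \eqref{q} and \eqref{budget}. A producer with $x\le\xi(T)$ runs out at time $\tau(x)$, one with $\xi(T)<x\le b$ runs out at time $T$, and one with $x>b$ leaves $x-b$ in the ground.

Splitting the integral \eqref{Q} at $T$ gives
\[
Q^*_t=Q^*_Te^{-r(T-t)}+\int_t^Tre^{-r(s-t)}g(s)\,ds .
\]
The equilibrium in \cite[Theorem 3.10]{GHS} is defined by this expression, with the terminal value specified as the fixed point of the map
\[
\Gamma(y):=\frac12\int\Bigl(\frac{x-\xi(T)}{\beta}\wedge(1-\varepsilon y)\Bigr)^+\mu(dx),\qquad y\in[0,\tfrac12].
\]
The next corollary shows that the two terminal values coincide, so that Theorem \ref{thm:main} contains that theorem too. It also evaluates the fixed point.

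\begin{corollary}\label{cor:terminal}
For $T<\infty$, the unique fixed point of $\Gamma$ is
\[
Q^*_T=\frac1{2\beta}\int_{\psi^{-1}(T-2\beta)}^{\psi^{-1}(T)}S(z)\,dz .
\]
\end{corollary}

\begin{proof}
By \eqref{xi} and \eqref{late}, $\dot\xi(s)=2\beta re^{-r(s-T)}a(s)$ for $s\ge T$. At $t=T$, equations \eqref{q} and \eqref{demand} therefore read
\[
2q^*_T(x)=\frac{\bigl((x\wedge b)-\xi(T)\bigr)^+}{\beta},\qquad 1-\varepsilon Q^*_T=\frac{b-\xi(T)}{\beta}.
\]
Integrating the first identity against $\mu$ gives the stated value, because $\xi(T)=\psi^{-1}(T-2\beta)$ and $b=\psi^{-1}(T)$. Together, the two identities show that the integrand in $\Gamma(Q^*_T)$ is $2q^*_T(x)$. Hence $\Gamma(Q^*_T)=Q^*_T$. Since $\Gamma$ is nonincreasing, it has no other fixed point.
\end{proof}

\subsection{Examples}

The following two distributions are treated in \cite{GHS} for $T=\infty$. A finite horizon now takes no additional work.

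\subsubsection{Discrete initial distribution}

Let $\mu=(1-p)\delta_{x_1}+p\,\delta_{x_2}$ with $0\le x_1\le x_2$ and $p\in[0,1]$. Then $\psi(x_1)=(2+\varepsilon)x_1$ and $\psi(x_2)=\psi(x_1)+(2+\varepsilon p)(x_2-x_1)$. Put $\tau_i:=\phi^{-1}(\psi(x_i)\wedge T)$. The function $a$ equals $1/(2+\varepsilon)$ on $[0,\tau_1)$ and $1/(2+\varepsilon p)$ on $[\tau_1,\tau_2)$. For every horizon, \eqref{q} gives
\[
q^*_t(x_1)=\frac{1-e^{-r(\tau_1-t)^+}}{2+\varepsilon},\qquad
q^*_t(x_2)=q^*_t(x_1)+\frac{e^{-r(\tau_1-t)^+}-e^{-r(\tau_2-t)^+}}{2+\varepsilon p}.
\]

\subsubsection{Exponential initial distribution}

Let $S(x)=e^{-kx}$ with $k>0$. Then $\psi(x)=2x+\frac\varepsilon k(1-e^{-kx})$, and
\[
\psi^{-1}(y)=\frac y2-\frac{\varepsilon}{2k}+\frac1k\,W\Bigl(\frac\varepsilon2\,e^{(\varepsilon-ky)/2}\Bigr),
\]
where $W$ is the inverse of $u\mapsto ue^u$ on $[0,\infty)$. For $T<\infty$, the fraction of producers who leave part of their reserve unused is $e^{-k\psi^{-1}(T)}$, and Corollary \ref{cor:terminal} gives
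\[
Q^*_T=\frac{e^{-k\psi^{-1}(T-2\beta)}-e^{-k\psi^{-1}(T)}}{2\beta k}.
\]

\end{document}
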